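# Sharp Results on Counterfactual Invariance for Randomised Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how far the equivalence between counterfactual fairness and counterfactual invariance, proved by Fawkes and Evans for deterministic predictors, extends to randomised ones. We first characterise the causal graphs in which it always holds. We then ask how badly it can fail. Consider a predictor with $m$ labels that is fair up to $\varepsilon$ in total variation, under confounding of Hellinger size $h$. In the worst case, the probability that an intervention must change its output is of order $\min\{1,(\sqrt\varepsilon+h)\sqrt{\log m}\}$, and without confounding we find the exact asymptotics. For real-valued outputs, arbitrarily weak confounding allows an exactly fair predictor whose output changes with probability one, however its noise is generated. Finally, we identify an open set of Gaussian models with non-constant fair predictors but only constant invariant ones.

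## 1 Introduction

There are two standard ways to say that a prediction does not causally depend on an attribute. *Counterfactual fairness* (Kusner et al., 2017) asks that intervening on the attribute leaves the distribution of the prediction unchanged, given what was observed about an individual. *Counterfactual invariance* (Veitch et al., 2021) asks that the prediction itself is unchanged. Fawkes and Evans (2023, Corollary 2.5) proved that the two agree for functions of the inputs. De Lara et al. (2024) give a related characterisation, and Quinzan et al. (2022) use the equivalence to relate their own definition to the others.

Many predictors are not functions of their inputs, since decision policies randomise and generative models sample. Fawkes and Evans note that $Z\oplus N$, with $N$ a fair coin, is invariant in distribution but not almost surely. That example can be repaired by outputting $N$ instead, which changes none of the output probabilities. Our aim is to find out when such a repair exists, and how much invariance is lost when it does not.

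The closest earlier result on randomised predictors is due to Nilforoshan et al. (2022). They treat exact fairness on a finite input space as a fixed-point equation for a Markov chain, and show that it can force a policy to be constant. Approximate fairness has been defined both for distributions (Wu et al., 2019) and for units (Russell et al., 2017), but we know of no sharp comparison between the two levels. Kilbertus et al. (2019) study the unfairness caused by overlooking a confounder. Here, in contrast, fairness is always evaluated in the true model.

We first show that a back-door condition decides whether the equivalence holds throughout a causal graph. We then prove our main result, which gives matching upper and lower bounds on the gap in terms of the unfairness, the confounding and the number of labels. For exactly fair predictors the squared gap is bounded by the squared confounding times the entropy of the prediction. The result of Fawkes and Evans for finitely many labels is the case of zero entropy. At the other extreme, with real-valued outputs the worst-case gap jumps from zero to one as soon as any confounding is allowed.

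Lastly, Fawkes and Evans show that almost all finite models admit only trivial invariant functions, and ask whether non-trivial ones are exceptional in other models too. For fair randomised predictors in Gaussian models, we show that they are not.

## 2 Background

**Notations.** The intervening variable $Z$ is binary, and both of its values have positive probability. The inputs $X$ and the prediction $\hat Y$ take values in standard Borel spaces $\mathcal X$ and $\mathcal Y$. We write $\|\cdot\|$ for total variation, which on a finite set is half the $\ell_1$ norm. Entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms. The descendants and non-descendants of $Z$ are $\mathrm{De}(Z)$ and $\mathrm{Nd}(Z)$.

**Structural Causal Models (SCM).** An SCM on a directed acyclic graph (DAG) makes each variable a function of its parents and its own independent noise (Pearl, 2009). Variables may be hidden from the predictor. Let $X(z)$ be the inputs when $Z$ is set to $z$, and put $U=(X(0),X(1))$. Let $P_z$ be the law of $U$ given $Z=z$, with expectation $\mathbb E_z$. Every joint law of $(U,Z)$ arises from an SCM: draw a hidden $U$, draw $Z$ given $U$, and set $X=X(Z)$.

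We measure *confounding* by the Hellinger distance $h$, where
$$h^2=1-\int\sqrt{dP_0\,dP_1}.$$
A model is *$\gamma$-confounded* if $e^{-\gamma}P_0\le P_1\le e^{\gamma}P_0$. This is a uniform bound on odds, as in Rosenbaum (2002).

Our examples share one form. Given the law $w$ of a pair $(X,X^*)$, let $Z$ be an independent fair coin, and set $X(Z)=X$ and $X(1-Z)=X^*$. We call this the *mirror model* of $w$. Here $P_0=w$, and $P_1$ is $w$ with its coordinates exchanged, so $h=0$ exactly when $w$ is symmetric. Since $X\perp Z$, the observed data show no dependence on $Z$.

### 2.1 Definitions for Randomised Predictors

A *predictor* is a kernel assigning a distribution $k(x,z)$ on $\mathcal Y$ to each $(x,z)$. We write $k(x)$ if it ignores $z$, and put $K_z=k(X(z),z)$. An *implementation* is an equation $\hat Y=f(X,Z,N)$, where $N$ is independent of $(U,Z)$ and $f(x,z,N)$ has law $k(x,z)$.

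**Definition 2.1.** The **unfairness** of a predictor is
$$\varepsilon=\frac12\sum_{z=0}^1\mathbb E_z\big\|\mathbb E_z[K_{1-z}\mid X(z)]-K_z\big\|.$$
The predictor is **fair** if $\varepsilon=0$.

The two distributions being compared are those of $\hat Y(1-z)$ and $\hat Y(z)$ given $X$ and $Z=z$. Thus $\varepsilon=0$ is the definition of Kusner et al. (2017), which Fawkes and Evans call distributional counterfactual invariance conditional on $X$.

**Definition 2.2.** The **invariance gap** of a predictor is $\delta=\mathbb E\|K_0-K_1\|$.

**Relationships Between Definitions.** The gap measures the failure of invariance that no choice of noise can remove. The following is a standard coupling fact. All proofs are in the appendix.

**Lemma 2.3.** *Every implementation has $P(\hat Y(0)\ne\hat Y(1))\ge\delta$. Some implementation makes this probability zero if $\delta=0$, and at most $2\delta$ if $\mathcal Y$ is finite.*

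Clearly $\delta=0$ implies $\varepsilon=0$. The rest of the paper concerns the converse.

## 3 Fairness, Invariance and the Causal Graph

The converse already fails for a probit classifier.

**Example 3.1.** Fix $s>0$, let $X$ and $\xi$ be independent standard normals, and take the mirror model with
$$X^*=\sqrt{1+s^2}\,X+s\xi .$$
Predict $1$ with probability $\Phi(x)$, where $\Phi$ is the standard normal distribution function. Since $\mathbb E\,\Phi(a+s\xi)=\Phi(a/\sqrt{1+s^2})$, we have $\mathbb E[\Phi(X^*)\mid X]=\Phi(X)$. The classifier is therefore fair. However, $\Phi(X^*)\neq\Phi(X)$ almost surely, so $\delta>0$.

This example uses a hidden common cause of $Z$ and $X$. We can say exactly which graphs rule out such behaviour. A *back-door path* from $Z$ is a path whose first edge points into $Z$.

**Theorem 3.1.** *Let the inputs $X$ be a set of vertices of a DAG, with $Z\notin X$. Put $S=X\cap\mathrm{Nd}(Z)$ and $D=X\cap\mathrm{De}(Z)$. The following are equivalent:*

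- *In every SCM on the graph with $0<P(Z=1\mid\mathrm{Pa}(Z))<1$, every fair predictor has $\delta=0$.*
- *The set $S$ blocks every back-door path from $Z$ to $D$.*

*When these fail, there is a counterexample with countable domains and a binary prediction.*

Infinite domains are needed here. Suppose that $\mathcal X$ is finite and that $P_0$ and $P_1$ have the same support. Join $(x,0)$ to $(x',1)$ whenever $(x,x')$ is in this support. Fairness makes each output probability an average of its values at neighbouring vertices, so the maximum principle makes it constant on each component. This is essentially the argument of Nilforoshan et al. (2022). The conclusion is fragile, however, as we explain after Lemma A.2.

## 4 Fairness and the Degree of Invariance

Fairness is seldom exact, and the absence of confounding is doubtful in many applications (Fawkes et al., 2022). We therefore turn to quantitative statements. We first bound the gap, then show that the bounds are optimal, and finally ask how common the exceptions are.

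### 4.1 Fairness Bounds the Invariance Gap

For exactly fair predictors, a gap requires both confounding and randomness.

**Theorem 4.1.** *Let $\pi=\max_zP(Z=z)$. Every fair predictor with finitely many labels satisfies*
$$\delta^2\le\pi\,h^2\,H(\hat Y\mid X,Z).$$

If the predictor is deterministic, this gives $\delta=0$ whatever the confounding. If $h=0$, it gives $\delta=0$ for any output space, by applying it to $\mathbb 1\{\hat Y\in B\}$ for each $B$ in a countable generating algebra.

For approximate fairness we use the convex increasing bijection
$$\psi:[0,1)\to[0,\infty),\qquad \psi(t)=t\log\frac{1+t}{1-t}.$$

**Theorem 4.2.** *Every predictor with $m\ge2$ labels satisfies*
$$\delta\le2(\sqrt\varepsilon+h)\sqrt{\log m}.$$
*If $h=0$, then also $\psi((1-\theta)\delta)\le\varepsilon\log(m/\theta)$ for every $\theta\in(0,1)$.*

A fair predictor is a harmonic function for the Markov chain that moves from an individual to their counterfactual. Controlling harmonic functions by entropy is a classical idea (Kaimanovich and Vershik, 1983; Benjamini et al., 2015), and $\psi$ appears in the entropy–speed inequality of Gouëzel et al. (2015). To handle confounding we use entropy as the test function in a ratio of the kind introduced by Donsker and Varadhan (1975).

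### 4.2 But These Bounds Cannot Be Improved

We begin with an unconfounded example in which the prediction is nearly fair and yet nearly always changes.

**Example 4.1.** Fix $t\in(0,1)$ and an integer $T\ge1$, and let $\kappa=(1+t)/(1-t)$. Put $b_1=1$ and $b_{j+1}=\lceil\kappa b_j\rceil$ for $1\le j<T$. Put $b_0=b_{T+1}=0$ and $n_j=b_j+b_{j+1}$. As $b_j\le\kappa^j/(\kappa-1)$, the number of labels we will need is
$$2\sum_{j=1}^Tb_j\le\frac{2\kappa^{T+1}}{(\kappa-1)^2}.\tag{1}$$

An input is an arrangement of labels on a ladder, with $n_j$ labels on level $j$ for $j=0,\dots,T$. To draw $(X,X^*)$, choose disjoint sets of labels $I_j^+$ and $I_j^-$ of size $b_j$, for $1\le j\le T$, uniformly at random. Labels in $I_j^+$ are on level $j-1$ in $X$ and on level $j$ in $X^*$. Labels in $I_j^-$ do the reverse, and any other labels are off the ladder. The law of this pair is symmetric, so its mirror model has $h=0$.

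Given $X$, a label on level $j$ moves up with probability $b_{j+1}/n_j$ and down with probability $b_j/n_j$. Call this transition matrix $R$, and note that $n_iR_{ij}=n_jR_{ji}$. For a distribution $\nu$ on levels, let $k_\nu$ draw a level from $\nu$ and output a uniform label on that level. Reversibility gives
$$\mathbb E[k_\nu(X^*)\mid X]=k_{\nu R}(X),\qquad\text{so}\qquad\varepsilon=\|\nu R-\nu\|.\tag{2}$$
Summing over the labels in each $I_j^\pm$ gives
$$\delta=\sum_{j=1}^T|J_j|,\qquad J_j=b_j\Big(\frac{\nu_{j-1}}{n_{j-1}}-\frac{\nu_j}{n_j}\Big)=\sum_{i\ge j}(\nu R-\nu)_i.\tag{3}$$
Thus the gap counts the flow of probability across every rung, while the unfairness sees only where the flow starts and stops.

Now choose $\nu_j=c\,n_j\sum_{i=j+1}^T1/b_i$, with $c$ a normalising constant. Then every $J_j$ equals $c$, so $\varepsilon=c$ and $\delta=Tc$. Moreover,
$$\frac1c=\sum_{i=1}^T\frac{2(b_1+\dots+b_{i-1})+b_i}{b_i}\le T\Big(1+\frac2{\kappa-1}\Big)=\frac Tt,$$
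so $\delta\geq t$. Mixing with a constant predictor scales $\varepsilon$ and $\delta$ equally, and so we can achieve
$$\delta=t,\qquad\varepsilon=t/T.\tag{4}$$
For instance, take $\kappa=999$ and $T=100$. The output fits in $1000$ bits and is within $0.01$ of fair at every input. Yet under every implementation, the intervention changes it with probability at least $0.998$.

Two operations extend this example. Subdividing each move into $\ell$ steps divides the gap by $\ell$ and the unfairness by $\ell^2$, which accounts for the square root. For a different choice of $\nu$, adding a weakly confounded subpopulation then cancels the unfairness exactly.

To state the result, let $\Delta_m(\varepsilon,h)$ be the supremum of $\delta$ over models with confounding at most $h$ and predictors with $m$ labels and unfairness at most $\varepsilon$.

**Theorem 4.3.** *The bounds of Section 4.1 are optimal in the following senses.*

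1. *For all $m\ge2$ and $\varepsilon,h\in[0,1]$,*
$$\frac1{240}\min\big\{1,(\sqrt\varepsilon+h)\sqrt{\log m}\big\}\le\Delta_m(\varepsilon,h)\le\min\big\{1,2(\sqrt\varepsilon+h)\sqrt{\log m}\big\}.$$
2. *As $m\to\infty$, uniformly in $\varepsilon\in(0,1]$,*
$$\Delta_m(\varepsilon,0)=(1+o(1))\,\psi^{-1}(\varepsilon\log m).$$
3. *For groups of equal size, the constant $\frac12$ in $\delta^2\le\frac12h^2H(\hat Y\mid X,Z)$ cannot be reduced.*

*All the lower bounds hold in countable mirror models, with predictors that ignore $Z$. In part 1 the models are also $2h$-confounded.*

So approximate fairness guarantees approximate invariance exactly when $(\varepsilon+h^2)\log m$ is small. For generated text, $\log m$ is proportional to the length of the output. When the number of labels is unrestricted, even exact fairness guarantees nothing.

**Theorem 4.4.** *For every $\gamma>0$ there are a $\gamma$-confounded mirror model and a fair predictor with values in $[0,1]$ such that every implementation satisfies $\hat Y(0)\ne\hat Y(1)$ almost surely.*

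At $\gamma=0$, by contrast, every fair predictor has an almost surely invariant implementation.

### 4.3 The Exceptions Are Not Isolated

The constructions above are finely balanced, so one might expect the failure of the equivalence to be confined to a null set of models. We show that this is false in the Gaussian family.

Suppose $P_0$ and $P_1$ are non-degenerate Gaussian laws on $\mathbb R^p\times\mathbb R^p$. Let $A_z$ be the matrix of regression coefficients of $X(1-z)$ on $X(z)$ under $P_z$. Call a predictor *constant* if $k(x,z)$ is almost everywhere the same distribution.

**Proposition 4.5.** *In such a model every predictor with $\delta=0$ is constant. A non-constant fair predictor exists if and only if the spectral radius of $A_1A_0$ exceeds one.*

The spectral condition is open, and independent copies of the pair in Example 3.1 satisfy it in every dimension. It therefore holds on a set of parameters of positive Lebesgue measure. The proof adapts to discrete time the Liouville theorem of Priola and Zabczyk (2004) for Ornstein–Uhlenbeck processes.

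## 5 Conclusion

For randomised predictors, fairness and invariance always agree only under a back-door condition. In general the worst-case gap has order $\min\{1,(\sqrt\varepsilon+h)\sqrt{\log m}\}$, and with real-valued outputs an exactly fair predictor can fail invariance with probability one. A distributional fairness guarantee should therefore be read as an invariance guarantee only when its tolerance and the confounding are small relative to the size of the output. We have not determined the best constants in Theorem 4.3(1) when $h>0$.

## A Proofs

### A.1 Definitions for Randomised Predictors

**Proof of Lemma 2.3.** Given $U$, the pair $(\hat Y(0),\hat Y(1))$ is a coupling of $K_0$ and $K_1$, which gives the lower bound. If $\delta=0$, identify $\mathcal Y$ with a Borel subset of $[0,1]$ and apply the quantile function of $k(x,z)$ to a uniform $N$.

For finite $\mathcal Y$ we use the sampling scheme of Kleinberg and Tardos (2002). Let $N$ be a sequence of independent uniform points $(y_i,v_i)$ of $\mathcal Y\times[0,1]$. Output the first $y_i$ with $v_i<k(x,z)(y_i)$. Writing $d=\|K_0-K_1\|$, the two worlds accept the same index with conditional probability
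$$\frac{\sum_y\min\{K_0(y),K_1(y)\}}{\sum_y\max\{K_0(y),K_1(y)\}}=\frac{1-d}{1+d}\ge1-2d.\qquad\square$$

### A.2 Fairness, Invariance and the Causal Graph

**Proof of Theorem 3.1.** *Sufficiency.* Suppose $S$ blocks the back-door paths. Replace each variable $V\ne Z$ by the pair $(V(0),V(1))$. These pairs, together with $Z$, form an SCM on the graph with the edges out of $Z$ deleted. In that graph $S$ d-separates $Z$ from $D$. As $S(0)=S(1)=S$, we obtain $Z\perp U\mid S$. Also $0<P(Z=1\mid S)<1$, because $Z$ is independent of its non-descendants given its parents.

The density of $P_z$ with respect to the law of $U$ is therefore a positive function of $S$, and hence of $X(z)$. Such a change of measure does not affect conditional expectations given $X(z)$. Fix a measurable $B\subseteq\mathcal Y$ and write $p_z=K_z(B)$. Fairness now gives
$$\mathbb E[p_1\mid X(0)]=p_0,\qquad\mathbb E[p_0\mid X(1)]=p_1.$$
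Hence $\mathbb Ep_0^2=\mathbb Ep_0p_1=\mathbb Ep_1^2$, and so $p_0=p_1$ almost surely. Letting $B$ range over a countable generating algebra gives $\delta=0$.

*Necessity.* Take a back-door path from $Z$ to some $D_1\in D$ that is open given $S$. Each collider has a descendant in $S$, possibly itself, and so lies in $\mathrm{Nd}(Z)$. Let $V$ be the first vertex after $Z$ that lies in $\mathrm{De}(Z)$. The preceding edge points into $V$. No collider lies in $\mathrm{De}(Z)$, so the rest of the path is directed from $V$ to $D_1$. The initial segment has the form
$$Z\leftarrow L_0\to C_1\leftarrow L_1\to\cdots\to C_r\leftarrow L_r\to V,\qquad r\ge0,$$
where each arrow stands for a directed path. Its interior non-colliders lie in $\mathrm{Nd}(Z)\setminus S$, so they are hidden.

We use Theorem 4.3(1), whose proof below does not depend on this one, with $m=2$, $\varepsilon=0$ and $h=\frac12$. It supplies a countable model $(U',Z')$, with $U'=(U'_0,U'_1)$, and a fair binary predictor $k$ with positive gap. The model is $1$-confounded with equal groups, so $e(U')=P(Z'=1\mid U')$ lies in $[\frac14,\frac34]$.

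Define an SCM on the graph as follows.

- The vertex $L_r$ generates $U'$ and a bit $B_r$ with $P(B_r=1\mid U')=2e(U')-\frac12$. Each other $L_i$ generates a fair bit $B_i$. These values are copied along the segment.
- Set $C_i=B_{i-1}\oplus B_i$, and copy it along a directed path to $S$. Such a path avoids $Z$.
- Set $Z=B_0\oplus N_Z$, where $N_Z$ is Bernoulli with parameter $\frac14$.
- Pass $Z$ along a directed path to $V$, set $V=U'_Z$, and copy $V$ to $D_1$.

A vertex used more than once stores its values in separate coordinates, and unused vertices are constant.

The pair $(U',B_r\oplus N_Z)$ has the law of $(U',Z')$. The bits $C_1,\dots,C_r$ are uniform and independent of this pair. With $C=\bigoplus_iC_i$, we have $Z=B_r\oplus N_Z\oplus C$. Finally, $(X,Z)$ carries exactly the information $(C_1,\dots,C_r,U'_Z,Z)$, and intervening on $Z$ does not change the $C_i$.

Now predict using $k(D_1)$ if $C=0$, and using a fixed distribution otherwise. Conditional on any values of the $C_i$ with $C=0$, this is the original fair predictor in the original model. The new predictor is therefore fair, and its gap is positive because $P(C=0)\ge\frac12$. $\square$

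### A.3 Fairness and the Degree of Invariance

#### A.3.1 Fairness Bounds the Invariance Gap

Both theorems follow from one inequality. Fix $c>0$ and write
$$d=\|K_0-K_1\|,\qquad u_z=H(K_z)+c,\qquad \mathrm{KL}_z=\mathrm{KL}(K_{1-z}\,\|\,K_z).$$
Suppose that $K_{1-z}\ll K_z$ holds $P_z$-almost surely for both $z$. Then, summing over the support of $K_z$,
$$u_{1-z}+\mathrm{KL}_z=u_z+\sum_y\big(K_{1-z}(y)-K_z(y)\big)\log\frac1{K_z(y)}.$$
Let $r_z$ be the conditional expectation of the last sum given $X(z)$, under $P_z$. Divide by $u_z$, which is a function of $X(z)$, take $\mathbb E_z$, and sum over $z$. The arithmetic–geometric mean inequality gives
$$\mathbb E_0\frac{u_1}{u_0}+\mathbb E_1\frac{u_0}{u_1}\ge2\int\sqrt{dP_0\,dP_1}=2-2h^2.$$
We conclude that
$$\sum_z\mathbb E_z\frac{\mathrm{KL}_z}{u_z}\le2h^2+\sum_z\mathbb E_z\frac{r_z}{u_z}.\tag{5}$$

**Proof of Theorem 4.1.** Fairness says that $\mathbb E_z[K_{1-z}\mid X(z)]=K_z$. This implies both the required absolute continuity and $r_z=0$. By (5) and Pinsker's inequality $\mathrm{KL}_z\ge2d^2$, we have $\sum_z\mathbb E_z[d^2/u_z]\le h^2$. Cauchy–Schwarz now gives
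$$\delta^2\le\mathbb E[d^2/u_Z]\;\mathbb E[u_Z]\le\pi h^2\big(H(\hat Y\mid X,Z)+c\big).$$
Let $c\to0$. $\square$

**Proof of Theorem 4.2.** Apply (5) to the smoothed predictor $\tilde K_z(y)=(1-\theta)K_z(y)+\theta/m$, and put $\Lambda=(1-\theta)\log(m/\theta)$. Since $0\le\log(1/\tilde K_z(y))\le\log(m/\theta)$, its remainder satisfies
$$r_z\le\Lambda\,\big\|\mathbb E_z[K_{1-z}\mid X(z)]-K_z\big\|.$$
Also $c\le u_z\le\log m+c$. Therefore
$$\frac12\sum_z\mathbb E_z\,\mathrm{KL}(\tilde K_{1-z}\|\tilde K_z)\le\inf_{c>0}\,(\log m+c)\Big(h^2+\frac{\varepsilon\Lambda}c\Big)=\big(h\sqrt{\log m}+\sqrt{\varepsilon\Lambda}\big)^2.\tag{6}$$
Take $\theta=\frac12$, so that $\Lambda\le\log m$ and $\|\tilde K_0-\tilde K_1\|=d/2$. Pinsker's inequality gives
$$\delta^2\le\sum_z\mathbb E_zd^2\le4(h+\sqrt\varepsilon)^2\log m.$$

For the second claim we use the known inequality (see Gilardoni, 2006)
$$\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)\ge2\psi(\|p-q\|).$$
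To check it, let $\alpha$ and $\beta$ be the masses that $p$ and $q$ give to $\{p>q\}$, so that $\alpha-\beta=\|p-q\|$. By data processing, the left side is at least $(\alpha-\beta)\int_\beta^\alpha\frac{ds}{s(1-s)}$. Among intervals of this length, the integral is smallest for the one centred at $\frac12$, which gives the right side.

If $h=0$ then $P_0=P_1$. Jensen's inequality and (6) give
$$\psi((1-\theta)\delta)\le\mathbb E\,\psi((1-\theta)d)\le\varepsilon\Lambda\le\varepsilon\log(m/\theta).\qquad\square$$

#### A.3.2 But These Bounds Cannot Be Improved

For a countable mirror model $w$ and a predictor $k(x)$, define
$$F(x)=\sum_{x'}w(x,x')\big(k(x')-k(x)\big).$$
Directly from the definitions,
$$\varepsilon=\sum_x\|F(x)\|,\qquad\delta=\sum_{x,x'}w(x,x')\|k(x)-k(x')\|,\qquad h^2=\sum_{\{x,x'\}}\Big(\sqrt{w(x,x')}-\sqrt{w(x',x)}\Big)^2,$$
where the last sum is over unordered pairs.

Call $(w,k)$ a *network* if the input space is finite, $w$ is symmetric and $w(x,x)=0$. Say that it has *slack* $\eta$ if
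$$F(x)=a(x)\big(k(x)-g(x)\big)$$
for some distributions $g(x)$ on the labels and some numbers $a(x)\ge0$ summing to $\eta$. A network with slack $\eta$ has $\varepsilon\le\eta$. We first give the two operations described in Section 4.2.

**Lemma A.1.** *Given a network and an integer $\ell\ge1$, there is a network on the same labels whose gap is divided by $\ell$, and whose unfairness and slack (if it has one) are divided by $\ell^2$.*

*Proof.* Replace each edge $\{x,x'\}$ by a path of $\ell$ edges, each with weight $w(x,x')/\ell$ in both directions. Interpolate $k$ linearly along the path. The total weight is unchanged and each increment of $k$ is divided by $\ell$. Hence $F$ vanishes at the new vertices and is divided by $\ell^2$ at the old ones. $\square$

**Lemma A.2.** *Take a network with gap $\delta_0$ and slack $\eta$. Let $q\in(0,1)$ and $M=\eta(1+q^2)/(1-q)^2$. Then there are a countable, $2\log(1/q)$-confounded mirror model and a fair predictor on the same labels with*
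$$h^2\le\eta,\qquad\delta\ge\frac{\delta_0}{1+M}.$$
*Each output distribution of this predictor is a mixture of $k(x)$ and $g(x)$ for some original vertex $x$.*

*Proof.* To each $x$ with $a(x)>0$ attach a new infinite path $x=x_0,x_1,x_2,\dots$, and set
$$k(x_j)=q^jk(x)+(1-q^j)g(x),\qquad w(x_j,x_{j+1})=\frac{a(x)q^j}{1-q},\qquad w(x_{j+1},x_j)=\frac{a(x)q^{j+2}}{1-q}.$$
Write $v=g(x)-k(x)$, so that $k(x_{j+1})-k(x_j)=(1-q)q^jv$. At $x_0$ the new edge adds $a(x)v$ to $F$, cancelling its old value. At $x_j$ with $j\ge1$, the two edges contribute $a(x)q^{2j}v$ and $-a(x)q^{2j}v$. Thus $F=0$ everywhere.

The added weights sum to $M$, so we divide all weights by $1+M$. The original edges alone give a gap of $\delta_0/(1+M)$. The two orientations of each edge have weights in ratio $1$ or $q^{\pm2}$. Finally,
$$h^2=\frac1{1+M}\sum_x\sum_{j\ge0}\frac{a(x)q^j}{1-q}(1-q)^2=\frac\eta{1+M}.\qquad\square$$

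If the paths are cut at $x_j$, the model is finite and has the same bounds on its gap and confounding, while its unfairness is at most $\eta q^{2j}$. So the equivalence for finite models in Section 3 can be destroyed by an error that is exponentially small in the path length.

We next need networks with small slack.

**Lemma A.3.** *For every $\eta>0$, the model of Example 4.1 carries a predictor with slack $\eta$, with each $g(x)$ a point mass, and with gap*
$$\delta_0\ge t-(1+t)(1+\eta)^{-T}.$$
*At every input its entropy is at most $\delta_0(\log\kappa)/\eta+\log(1+1/\eta)+C_\kappa$, where $C_\kappa$ depends only on $\kappa$.*

*Proof.* Let $e_0$ be the point mass on level $0$, put $\rho=1/(1+\eta)$, and use $k_\nu$ with
$$\nu=(1-\rho)\sum_{i\ge0}\rho^ie_0R^i.$$
Then $\nu R-\nu=\eta(\nu-e_0)$. By (2), the network has slack $\eta$, with $a(x)=\eta P(X=x)$ and $g=k_{e_0}$. This $g(x)$ is a point mass because $n_0=1$.

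By (3), $J_j=\eta\sum_{i\ge j}\nu_i\ge0$. Summing each of the two expressions for $J_j$ gives
$$\delta_0=\eta\sum_{j=0}^Tj\nu_j=\sum_{j=0}^T\nu_j\,\frac{b_{j+1}-b_j}{n_j}.$$
The last fraction is at least $t$ for $j<T$, and equals $-1$ for $j=T$. Reaching level $T$ takes at least $T$ steps, so $\nu_T\le\rho^T$. This proves the bound on $\delta_0$.

The entropy of $k_\nu(x)$ is $H(\nu)+\sum_j\nu_j\log n_j$. We have $n_j\le2\kappa^{j+1}/(\kappa-1)$, and $\nu$ has mean $\delta_0/\eta\le1/\eta$. Geometric laws maximise entropy for a given mean, so $H(\nu)\le1+\log(1+1/\eta)$. The entropy bound follows. $\square$

**Proof of Theorem 4.3.** *Part 1.* The upper bound is Theorem 4.2. For the lower bound put $\sigma=\max\{\sqrt\varepsilon,h\}$, which we may assume is positive.

Take $t=\frac13$, so that $\kappa=2$ and the ladder uses $2^{T+1}-2$ labels. Let $T\geq1$ be the largest height allowed by $m$, so that $m<8^T$. Apply Lemma A.3 with
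$$\eta=8^{1/T}-1\le\frac7T\le\frac{16}{\log m}.$$
The gap is at least $\frac13-\frac43\cdot\frac18=\frac16$. Now apply Lemma A.1 with $\ell=\lceil4/(\sigma\sqrt{\log m})\rceil$. This gives a network with slack at most $\sigma^2$ and gap at least
$$\frac1{6\ell}\ge\frac1{30}\min\{1,\sigma\sqrt{\log m}\}.$$

If $\sigma=\sqrt\varepsilon$, this network has no confounding and unfairness at most $\varepsilon$. Otherwise $\sigma=h$, and we apply Lemma A.2 with $q=e^{-h}$. The result is fair and $2h$-confounded, with Hellinger distance at most $h$. It retains at least a quarter of the gap, since
$$M\le h^2\Big(1+\frac1{2\sinh^2(h/2)}\Big)\le h^2+2\le3.$$
The claim follows from $\sigma\ge(\sqrt\varepsilon+h)/2$.

*Part 2.* Take $\theta=1/\log m$ in Theorem 4.2. As $\psi^{-1}$ is concave and vanishes at zero,
$$\Delta_m(\varepsilon,0)\le\frac1{1-\theta}\cdot\frac{\log(m/\theta)}{\log m}\;\psi^{-1}(\varepsilon\log m).$$
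The prefactor tends to one and does not depend on $\varepsilon$.

For the uniform lower bound it suffices, by passing to subsequences, to treat sequences with $m\to\infty$ and $\varepsilon\log m\to s\in[0,\infty]$. Fix $t\in(0,1)$, and take the largest $T$ for which the right side of (1) is at most $m$. Then $T\sim\log m/\log\kappa$. So (4) gives a network with gap $t$ and unfairness $\varepsilon_0\sim\psi(t)/\log m$.

If $s>0$, then $\varepsilon_0\le\varepsilon$ eventually whenever $\psi(t)<s$. Let $t$ increase to $\psi^{-1}(s)$, where $\psi^{-1}(\infty)=1$.

If $s=0$, apply Lemma A.1 with $\ell=\lceil\sqrt{\varepsilon_0/\varepsilon}\,\rceil$, which tends to infinity. The unfairness becomes at most $\varepsilon$, and the gap becomes
$$\frac t\ell\sim t\sqrt{\frac{\varepsilon\log m}{\psi(t)}}\sim\sqrt{\frac{2t^2}{\psi(t)}}\;\psi^{-1}(\varepsilon\log m).$$
Here we used $\psi(u)\sim2u^2$ as $u\to0$. Letting $t\to0$ completes this case.

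*Part 3.* Fix $t$, let $\eta\to0$, and put $T=\lceil\eta^{-2}\rceil$. Lemma A.3 gives $\delta_0\ge t-o(1)$. Lemma A.2 with $q=\frac12$ then gives a fair predictor with $\delta\ge(1-o(1))\delta_0$ and $h^2\le\eta$. Mixing with a point mass raises entropy by at most $\log2$, so
$$h^2H(\hat Y\mid X,Z)\le\delta_0\log\kappa+o(1).$$
Consequently,
$$\liminf_{\eta\to0}\frac{\delta^2}{h^2H(\hat Y\mid X,Z)}\ge\frac t{\log\kappa},$$
and the right side tends to $\frac12$ as $t\to0$. $\square$

**Proof of Theorem 4.4.** For each $i\ge1$, combine Lemmas A.3 and A.2 with $q=\exp(-\gamma2^{-i-1})$. Choose first $t$ close to one, then $\eta$ small, and then $T$ large. This gives a $\gamma2^{-i}$-confounded mirror model $w_i$ and a fair predictor $k_i$ with finitely many labels and gap at least $1-2^{-i}$.

Take the mirror model of $w=\bigotimes_iw_i$, with predictor $k(x)=\bigotimes_ik_i(x_i)$. The inequalities $e^{-\gamma}P_0\le P_1\le e^\gamma P_0$ hold on cylinder sets, and hence on all measurable sets. Given $X$, the coordinates of $X^*$ are independent. Checking on the countably many cylinder sets of the output space, we obtain
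$$\mathbb E[k(X^*)\mid X]=\bigotimes_i\mathbb E[k_i(X_i^*)\mid X_i]=k(X),$$
so $k$ is fair.

Total variation cannot increase under projection, so the gap of $k$ is at least that of every $k_i$. It therefore equals one. A countable product of finite sets embeds measurably in $[0,1]$, and Lemma 2.3 completes the proof. $\square$

#### A.3.3 The Exceptions Are Not Isolated

**Proof of Proposition 4.5.** If $\delta=0$, then $k(x,0)=k(x',1)$ for Lebesgue almost every $(x,x')$. By Fubini's theorem the predictor is constant.

Under $P_z$ write $X(1-z)=A_zX(z)+\xi_z$, where $\xi_z$ is a non-degenerate Gaussian independent of $X(z)$, possibly with non-zero mean. Put $Q_zu(x)=\mathbb E\,u(A_zx+\xi_z)$. For a measurable set $B$ of outputs, let $p_z(x)=k(x,z)(B)$. Fairness says that, for every $B$,
$$p_0=Q_0p_1,\qquad p_1=Q_1p_0\qquad\text{almost everywhere.}\tag{7}$$
Let $A=A_1A_0$ and $Q=Q_0Q_1$. Then $Qu(x)=\mathbb E\,u(Ax+\zeta)$ for a non-degenerate Gaussian $\zeta$. Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$. For bounded $u$, the function $Qu$ is continuous and is unaffected by changing $u$ on a null set.

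*Spectral radius greater than one.* Take a non-zero $v\in\mathbb C^p$ with $v^\top A=\lambda v^\top$ and $|\lambda|>1$. Let $\chi$ be the indicator of the non-zero $y\in\mathbb C$ for which $\log_{|\lambda|}|y|$ has fractional part below $\frac12$. Then $\chi(\lambda y)=\chi(y)$. Define
$$\Xi=\sum_{j\ge1}\lambda^{-j}v^\top\zeta_j,\qquad u(x)=\mathbb E\,\chi(v^\top x+\Xi).$$
For $\zeta$ independent of $\Xi$, the sum $v^\top\zeta+\Xi$ has the law of $\lambda\Xi$. Hence $Qu=u$, and in particular $u$ is continuous.

As $j\to\infty$, the function $u$ tends to one along points with $|v^\top x|=|\lambda|^{j+1/4}$, and to zero along points with $|v^\top x|=|\lambda|^{j+3/4}$. So $p_0=u$ and $p_1=Q_1u$ define a non-constant binary predictor satisfying (7).

*Spectral radius at most one.* Suppose (7) holds, and put $u=Qp_0$. Then $u=p_0$ almost everywhere and $Qu=u$ everywhere. Let $E$ be a maximal $A$-invariant subspace such that $u$ is unchanged by translations in $E$. Suppose that $E\ne\mathbb R^p$.

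Take a complex eigenvector of the map induced by $A$ on $\mathbb R^p/E$. Its real and imaginary parts determine an $A$-invariant subspace $E'\supsetneq E$, and the powers of $A$ are bounded on $E'/E$. So for any $v\in E'$ there is a bounded sequence $(v_j)$ with $v_j-A^jv\in E$.

Iterating $Qu=u$ gives
$$u(x)=\mathbb E\,u\Big(A^nx+\sum_{j=1}^nA^{n-j}\zeta_j\Big).$$
Shifting each $\zeta_j$ by $v_j/n$ moves the argument by $A^nv$ modulo $E$, and so changes the expectation to $u(x+v)$. The relative entropy between the shifted and unshifted noise laws is $O(1/n)$. Pinsker's inequality therefore gives $|u(x+v)-u(x)|=O(n^{-1/2})$.

Letting $n\to\infty$ shows that $u$ is unchanged by translations in $E'$, contradicting maximality. Thus $u$ is constant, and by (7) both $p_0$ and $p_1$ equal that constant almost everywhere. Letting $B$ range over a countable generating algebra shows that the predictor is constant. $\square$
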